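# Certifying Entropy and Irreversibility with Order-Contrastive Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-contrastive pre-training teaches a model to say which of two time windows came first. We ask how much information a representation must contain to succeed at this task. With consecutive windows it needs almost none, since a three-state cycle makes no errors. We show that the answer changes when the lag between the windows follows a harmonic distribution. For every encoder and every trajectory of length $\tau$, the advantage over guessing is at most $H/\ln\tau$, where $H$ is the entropy of the representation along the trajectory. Equality is attainable exactly when the representation never returns to a value it has left, and returning carries an explicit penalty. No other way of sampling pairs improves on this guarantee by more than one bit. We derive a finite-sample bound that allows non-reversible background features, and a mutual information bound for noisy representations. As a by-product, the one-way communication complexity of $n$-bit greater-than with error $\epsilon$ is $(1-2\epsilon)n$, to within three bits.

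## 1 Introduction

Longitudinal health records are plentiful and rarely labeled, but their temporal order is always known. Agrawal et al. (2022) use this order as supervision. Their method, *order-contrastive pre-training* (OCP), shows a model two consecutive windows in random order and asks which is earlier. The aim is to find *time-irreversible* features, such as markers of disease progression, which stay on once they have turned on. They prove that OCP selects these features when the rest of the record is time-reversible.

Records also contain features that have a direction but make no progress. The phase of a three-step treatment cycle orders every consecutive pair correctly, however long the record is. With longer windows, even a reversible feature can do this. The pattern $001001\ldots$ with a random phase is stationary and reversible. Cut into windows of size two, it becomes the cycle $00\to10\to01\to00$. A model can therefore solve the task perfectly while retaining less than two bits.

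This suggests a question about the objective itself. *How much must a representation know in order to predict order, and which way of sampling windows makes it know the most?*

In this work, we answer both parts. If windows at lag $k$ are sampled with weight about $1/k$, the rescaled accuracy of any model is a lower bound on the Shannon entropy of its representation. The bound assumes nothing about the data, the encoder or the window size. Time-irreversible features attain it exactly, and every representation that revisits a value falls short. So irreversibility, which Agrawal et al. introduce as a modeling assumption, turns out to characterize the equality case of a general inequality.

We then show that this sampling scheme is optimal to within one bit. We use the inequality to extend their finite-sample guarantee to general encoders and cyclic backgrounds, and we give a version for noisy representations. The same tools determine the leading constant in the one-way communication complexity of comparing two integers.

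## 2 Order pre-training with random lags

A trajectory is a sequence $X=(X^1,\dots,X^\tau)$ of $\tau\ge2$ windows, which may have any size and may overlap. An encoder $g$ produces $Z^t=g(X^t)$. A *sampler* $\nu$ is a distribution on pairs $s<t$.

To form a training example, we draw $(s,t)\sim\nu$ independently of $X$. We present $(Z^s,Z^t)$ with label $+1$ or $(Z^t,Z^s)$ with label $-1$, with equal probability. A possibly randomized head guesses the label. Write $c(z,z')\in[-1,1]$ for its expected answer and $R_{ord}(c,g)$ for its error probability.

Only the antisymmetric part $\sigma(z,z')=\frac12(c(z,z')-c(z',z))$ of the head matters. We call $\sigma$ its *vote*. The *advantage* over guessing is

$$1-2R_{ord}(c,g)=\sum_{s<t}\nu(s,t)\,\mathbb E\,\sigma(Z^s,Z^t).\tag{1}$$

**Consecutive sampling.** The sampler analyzed by Agrawal et al. is uniform on the pairs $(t,t+1)$.

**Harmonic sampling.** For $k\ge1$, with $0\ln0=0$, let

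$$w_k=(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1)=\int_0^1\!\!\int_0^1\frac{du\,dv}{k+v-u}.$$

Thus $w_k\approx1/k$. The sum $\sum_{s<t}w_{t-s}$ telescopes to $\tau\ln\tau$, and we define the *harmonic sampler* by

$$\nu(s,t)=\frac{w_{t-s}}{\tau\ln\tau}.\tag{2}$$

**Comparison.** Consecutive sampling is solved by three states. Sampling uniformly from all pairs is almost as easy, since dividing the trajectory into $M$ equal stages gives error below $1/(2M)$ for every length. Harmonic sampling gives about equal weight to each time scale. We will see that error $\epsilon$ then requires at least $\tau^{1-2\epsilon}$ states.

## 3 Entropy guarantee for time-irreversible features

Our main result concerns a single sequence $z=(z_1,\dots,z_\tau)$. For each value $a$ that occurs, let $p_a$ be the fraction of times $t$ with $z_t=a$, and let $v_a$ be the variance of a uniformly chosen such time. Define

$$A(z,\sigma)=\frac1\tau\sum_{s<t}w_{t-s}\,\sigma(z_s,z_t),\qquad H(z)=\sum_ap_a\ln\frac1{p_a},$$

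$$V(z)=\frac1{\tau^2}\sum_ap_a\Big(v_a-\frac{(\tau p_a)^2-1}{12}\Big).$$

Call $z$ *non-returning* if it never comes back to a value it has left. A set of $k$ integers has variance at least $(k^2-1)/12$, with equality only if the integers are consecutive. Hence $V(z)\ge0$, and $V(z)=0$ exactly when $z$ is non-returning.

We write $A(c,g)$, $H(g)$ and $V(g)$ for the expectations of these quantities at $z=(Z^1,\dots,Z^\tau)$. Under harmonic sampling, $A(c,g)=(1-2R_{ord}(c,g))\ln\tau$. Also $H(g)=H(Z^T\mid X)$ for an independent uniform time $T$. Static features, such as the identity of the patient, therefore contribute no entropy.

**Theorem 1.** *For every sequence $z$ and every antisymmetric $\sigma$ with values in $[-1,1]$,*

$$A(z,\sigma)\le H(z)-\frac{\pi^2}{12}V(z).\tag{3}$$

*We have $A(z,\sigma)=H(z)$ if and only if $z$ is non-returning and $\sigma(z_s,z_t)=1$ whenever $s<t$ and $z_s\ne z_t$. Under harmonic sampling, every data distribution, encoder and head therefore satisfy*

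$$H(g)\ \ge\ \big(1-2R_{ord}(c,g)\big)\ln\tau+\frac{\pi^2}{12}V(g).$$

*Proof (sketch).* Rescale time to $[0,1]$, so that $A$ is an integral against the kernel $1/(y-x)$. For a correctly ordered non-returning sequence this integral equals $H$. We must show that gathering equal values into blocks can only raise the best score. The difficulty is that the head need not be transitive.

We split the kernel into a cotangent, a linear term and an increasing remainder. For the cotangent, we follow the trajectory by its mirror image and close it into a loop. The added terms are symmetric, so they cancel against $\sigma$. On the loop, a theorem of Stein and Weiss bounds the contribution of each value $a$ in terms of $p_a$ alone, and blocks attain this bound. The linear term yields the penalty $V$, and the remainder is handled by a direct rearrangement. Appendix A contains the full proofs of all results. ∎

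### 3.1 Staging example

Suppose that the binary features in a set $S$ never switch off, which is Assumption 1 of Agrawal et al. Then $X_S$ is non-returning, and the head that compares the numbers of active features orders all distinct values correctly. Its harmonic error is exactly

$$\frac12-\frac{H(S)}{2\ln\tau}.$$

By Theorem 1, any encoder that does as well has at least the entropy of $S$. If it revisits a value with positive probability, it must have strictly more. This holds whatever the other features are.

For a concrete case, take $\tau=12$. Compare a disease stage that passes through three equal periods with a three-step cycle of uniformly random phase. Both have entropy $\ln 3$. Their best errors, computed from (1) and (2), are as follows.

| Sampler | Stage | Cycle |
|---|---|---|
| Consecutive | 0.409 | 0 |
| Harmonic | 0.279 | 0.316 |

### 3.2 Finite-sample bound

A returning feature can still win by using more entropy. Theorem 1 gives the rate at which entropy should be charged to prevent this.

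Let $\mathcal H$ be a finite set of pairs $h=(c,g)$. Suppose it contains a pair $h^\star=(c^\star,g^\star)$ with $A(h^\star)=H(g^\star)$, such as the one above. Given $m$ independent trajectories, let $\hat A$ and $\hat H$ be the empirical averages of $A(z,\sigma)$ and $H(z)$. For $0<\eta\le1$, choose

$$\hat h=(\hat c,\hat g)\in\operatorname*{argmax}_{(c,g)\in\mathcal H}\ \hat A(c,g)-(1-\eta)\hat H(g).$$

The choice $\eta=1$ is harmonic OCP with no penalty. Define the gap

$$\epsilon_0=\frac1{\ln\tau}\ \min_{(c,g)\in\mathcal H,\ g\ne g^\star}\ \max\big\{H(g)-A(c,g),\ H(g^\star)-H(g)\big\}.$$

It is positive unless another encoder both attains equality in Theorem 1 and has at least the entropy of $g^\star$.

**Theorem 2.** *Let $\gamma=\sqrt{\ln(4|\mathcal H|/\delta)/(2m)}$. With probability at least $1-\delta/2$,*

$$H(\hat g)\ge H(g^\star)-2\gamma\ln\tau,\qquad \frac{\pi^2}{12}V(\hat g)\le H(\hat g)-A(\hat h)\le(\eta+2\gamma)\ln\tau.$$

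*If $\epsilon_0>0$, $\eta\le\epsilon_0/2$ and $m>8\ln(4|\mathcal H|/\delta)/\epsilon_0^2$, then $\hat g=g^\star$ on this event.*

*Suppose in addition that $g^\star$ is an optimal encoder for a downstream binary task with hypothesis class $\mathcal F$. Then, with probability at least $1-\delta$, empirical risk minimization on top of $\hat g$ with $N$ independent labeled examples has excess risk*

$$O\Big(\sqrt{(\mathrm{VC}(\mathcal F)+\ln(2/\delta))/N}\Big).$$

For feature selectors of size $|S|$, Assumptions 1–3 of Agrawal et al. imply $\epsilon_0>0$ (Appendix A.3). The new condition is strictly weaker. For example, let the features outside $S$ be the one-hot code of a three-step cycle. Suppose that $|S|\ge2$ and that $X_S$ is constant over four consecutive steps with positive probability. Every selector other than $S$ then sometimes revisits a value, so $\epsilon_0>0$. Consecutive OCP does not select $S$ here, because two bits of the cycle give zero error.

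**Harmonic versus other samplers.** Could another sampler force more information? Could one concentrate on nearby windows, where rapid changes are easiest to isolate, without rewarding cycles? The next theorem rules out both, up to one bit and a constant factor respectively.

Say that a sampler *favors irreversibility* if, for every $M$, the best advantage among sequences with at most $M$ values is attained by a non-returning sequence.

**Theorem 3.** *Let $\tau=2^n$.*

*(a) Under harmonic sampling, a $B$-bit representation has advantage at most $B/n$. For every sampler and every integer $2\le B\le n+1$, some $B$-bit sequence and head have advantage at least $(B-1)/n$.*

*(b) Suppose that $\nu(s,t)$ depends only on $t-s$ and that $\nu$ favors irreversibility. Then for every integer $0\le q\le n-2$,*

$$\nu(t-s\le2^q)\le\frac{4(q+2)}n.$$

*The harmonic sampler favors irreversibility and has $\nu(t-s\le 2^q)\ge 3(q+1)/(4n)$.*

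**Noisy representations.** A continuous representation may never repeat a value, in which case $H(g)=\ln\tau$ for a trivial reason. The relevant quantity is then the information that survives noise.

**Theorem 4.** *Let $Z^1,\dots,Z^\tau$ take values in a standard Borel space and be conditionally independent given a variable $\Theta$. Suppose a head has harmonic error $R_{ord}\le\frac12$, and put $A=(1-2R_{ord})\ln\tau$. Then*

$$I(Z^T;T\mid\Theta)\ \ge\ A-\ln(1+A)-\ln\pi.$$

The coefficient of $A$ cannot be increased, as the equality case of Theorem 1 shows.

For example, let $\Theta=(\Theta^1,\dots,\Theta^\tau)$ be a latent disease course, and let each $X^t$ be drawn independently from $\Theta^t$ through a fixed channel. Data processing gives $I(Z^T;\Theta^T)\ge I(Z^T;T\mid\Theta)$. The order accuracy of any encoder thus bounds from below its information about a state that is never observed.

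## 4 Application to greater-than

In the greater-than problem, Alice and Bob hold $n$-bit integers $x$ and $y$ and share random coins. Alice sends one message of fixed length, and Bob must decide whether $x>y$. Let $R^{\to}_\epsilon(\mathrm{GT}_n)$ be the least message length that gives error at most $\epsilon$ on every input.

This resembles the order task, except that Bob sees his input without compression. That extra knowledge is worth at most a constant number of bits.

**Theorem 5.** *For all $n\ge1$ and $0\le\epsilon<\frac12$,*

$$(1-2\epsilon)n-2\ \le\ R^{\to}_\epsilon(\mathrm{GT}_n)\ \le\ (1-2\epsilon)n+3.$$

*The same bounds hold for the message length per player when both players send simultaneous messages to a referee, with coins shared by all three.*

The best earlier lower bound we know for constant error is $(1-h_2(\epsilon))n$, where $h_2$ is the binary entropy. It comes from augmented indexing (Miltersen et al., 1998; Bar-Yossef et al., 2004; see Feldman and Xiao, 2015). At $\epsilon=1/3$ it gives about $0.082n$, whereas the true value is $n/3+O(1)$.

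## 5 Related work

**Order pre-training.** Predicting order is an established pretext task for video (Misra et al., 2016), where it is known to admit shortcuts (Wei et al., 2018). Seif et al. (2021) connect it to entropy production. Hyvärinen and Morioka (2017) prove identifiability for the related permutation-contrastive task, and Agrawal et al. (2022) prove feature recovery for OCP. Both results assume a model for the data, whereas Theorem 1 holds for each individual trajectory.

**Information bounds for self-supervision.** The InfoNCE objective gives a lower bound on mutual information that cannot exceed the logarithm of the number of candidates (van den Oord et al., 2018). Our bounds play the same role for order prediction. They come from a two-way decision but can reach order $\ln\tau$.

**Harmonic weights and conjugate functions.** Using harmonic weights to make comparison hard is an old idea. It appears in work on the triangular projection (Kwapień and Pełczyński, 1970) and on maximum acyclic subgraph (Charikar et al., 2007). Sortedness testers also compare pairs at all scales (Ergün et al., 2000).

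The closest result is that of Srinivasan and Yehudayoff (2023), who use a Hilbert matrix to find the discrepancy of greater-than. For $B$-bit messages, discrepancy bounds the advantage by $2^{O(B)}/n$, and augmented indexing bounds it by $O(\sqrt{B/n})$. We obtain $(B+O(1))/n$, which is tight.

Our two analytic lemmas are classical. The first is due to Stein and Weiss (1959); see Laeng (2012) for the separate treatment of a set and its complement. The second is in Zygmund (1959, Chapter VII). The masked counters in Theorem 3 adapt a device from order-revealing encryption (Chenette et al., 2016). To our knowledge, inequality (3) and its equality case are new.

## 6 Limitations and Conclusion

We have shown that, with harmonic lags, order accuracy certifies entropy, and that the certificate is exact only for non-returning representations. This gives a criterion for choosing the contrastive distribution that needs no model of the background.

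The guarantee concerns the amount of information and its irreversibility. It does not ensure relevance: a date stamp has maximal entropy, never returns, and must still be removed. Theorem 2 assumes that an exactly irreversible encoder is available and does not address optimization. Theorem 4 is informative only when $A$ exceeds about $2.4$, so it needs long trajectories. We have not run experiments.

Uniform sampling of pairs also favors irreversibility, since gathering equal values into blocks preserves the number of ties. We do not know whether the same holds for all weights $k^{-\alpha}$ with $0<\alpha<1$.

## A Theory details

### A.1 Conjugate functions

Let $\mathbb T=\mathbb R/2\mathbb Z$, and put

$$K(t)=\frac\pi2\cot\frac{\pi t}2,\qquad \ell(t)=\ln\Big|2\sin\frac{\pi t}2\Big|,\qquad\psi(p)=-\int_0^p\ell(t)\,dt.$$

Then $\ell'=K$ and $\psi(1)=0$. For $0<t\le1$, the partial fraction expansion of the cotangent gives

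$$\frac1t=K(t)+\frac{\pi^2}{12}\,t+Q(t),\qquad Q(t)=\sum_{j\ge1}\frac{t^3}{2j^2(4j^2-t^2)}.\tag{4}$$

The function $Q$ is nonnegative and increasing on $[0,1]$. In particular $1/t-K(t)\ge0$, and integration by parts gives

$$\iint_{0<x<y<1}\Big(\frac1{y-x}-K(y-x)\Big)dx\,dy=\int_0^1\big(\ln(\pi t)-\ell(t)\big)dt=\ln\pi-1.\tag{5}$$

For a real step function $f$ on $\mathbb T$, define

$$u_f(y)=\mathrm{p.v.}\!\int_{\mathbb T}K(y-x)f(x)\,dx,\qquad G_f(\zeta)=\frac\pi2\int_{\mathbb T}\frac{e^{i\pi x}+\zeta}{e^{i\pi x}-\zeta}f(x)\,dx.$$

The function $G_f$ is analytic in the unit disc, and its real part is $\pi$ times the Poisson extension of $f$. Away from the jumps of $f$, its radial limit at $e^{i\pi y}$ is $\pi f(y)+iu_f(y)$. For a set $F$, we write $u_F$ and $G_F$ when $f$ is its indicator.

**Lemma A.1 (Stein–Weiss).** *If $F\subset\mathbb T$ is a finite union of arcs of total length $2p$, with $0<p\le1$, then*

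$$\int_{\mathbb T\setminus F}|u_F|=4\psi(p),\qquad\int_{\mathbb T}|u_F|\le4p\ln\frac{2e}{\pi p}.$$

*Proof.* The case $p=1$ is trivial, so let $p<1$. For real $\xi$, the function $e^{\xi G_F}$ is bounded and analytic, and $G_F(0)=\pi p$. The mean value property gives

$$e^{\pi\xi}\int_Fe^{i\xi u_F}+\int_{\mathbb T\setminus F}e^{i\xi u_F}=2e^{\pi\xi p}.$$

Replacing $\xi$ by $-\xi$ and conjugating gives

$$e^{-\pi\xi}\int_Fe^{i\xi u_F}+\int_{\mathbb T\setminus F}e^{i\xi u_F}=2e^{-\pi\xi p}.$$

For $\xi\ne0$ these equations determine both integrals. By uniqueness of characteristic functions, the distributions of $u_F$ on $F$ and on its complement depend only on $p$.

We may therefore take $F=[-p,p]$. Then $u_F(y)=\ell(y+p)-\ell(y-p)$, which is odd and is positive on $(0,1)$. Using $\ell(1+p)=\ell(1-p)$, we find

$$\frac{d}{dp}\int_p^1u_F=2\ell(1-p)-2\ell(2p)=-2\ell(p),$$

$$\frac d{dp}\int_0^1u_F=2\ell(1-p)-2\ell(p)=2\ln\cot\frac{\pi p}2\le2\ln\frac2{\pi p}.$$

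Both integrals tend to zero as $p\to0$. Integrating in $p$ and doubling proves the lemma. ∎

**Lemma A.2 (Zygmund).** *If $f$ is an odd step function on $\mathbb T$ with $|f|\le1$, and $0\le\lambda<1$, then*

$$\int_0^1e^{-\lambda u_f/2}\le\frac1{1-\lambda}.$$

*Proof.* Since $|\mathrm{Re}\,G_f|\le\pi$, we have

$$\mathrm{Re}\,e^{i\lambda G_f/2}\ge\cos(\lambda\pi/2)\,e^{-\lambda\,\mathrm{Im}\,G_f/2}.$$

Since $G_f(0)=0$, the left side has mean $1$ on every circle of radius less than one about the origin. Apply Fatou's lemma as the radius tends to one. The claim follows because $u_f$ is even and $\cos(\lambda\pi/2)\ge1-\lambda$. ∎

### A.2 Proof of Theorem 1

Divide $(0,1]$ into $\tau$ equal *cells* and set $z(x)=z_{\lceil\tau x\rceil}$. Let $E_a=\{x:z(x)=a\}$, so that $|E_a|=p_a$. For each kernel $\kappa$ appearing in (4), define

$$J_\kappa=\iint_{0<x<y<1}\kappa(y-x)\,\sigma(z(x),z(y))\,dx\,dy.$$

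The integrand vanishes when $x$ and $y$ share a cell, so the integral converges absolutely. The integral formula for $w_k$ gives $A(z,\sigma)=J_{1/t}$.

Let $J^*_\kappa$ be the same quantity when the sets $E_a$ are replaced by consecutive intervals of lengths $p_a$, and $\sigma$ orders these intervals correctly. Suppose $W$ is continuous on $[0,1]$, with $W(0)=0$ and $W''=\kappa$ on $(0,1]$. The integral of $\kappa(y-x)$ over a product of adjacent intervals of lengths $p$ and $q$ is $W(p+q)-W(p)-W(q)$. Adding one interval at a time, we get

$$J^*_\kappa=W(1)-\sum_aW(p_a).$$

Taking $W=t\ln t$, $W=-\psi$ and $W=t^3/6$ gives

$$J^*_{1/t}=H(z),\qquad J^*_K=\sum_a\psi(p_a),\qquad J^*_t=\frac16\Big(1-\sum_ap_a^3\Big).\tag{6}$$

We compare $J$ with $J^*$ for each term of (4).

**Lemma A.3.** $J_K\le J_K^*$.

*Proof.* The kernel $K$ is odd and $\sigma$ is antisymmetric, so $J_K$ is half the corresponding integral over $[0,1]^2$. The function $K(y+x)$ is symmetric and integrable on this square, so its integral against $\sigma(z(x),z(y))$ is zero. Hence

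$$J_K=\frac12\iint_{[0,1]^2}\big[K(y-x)+K(y+x)\big]\,\sigma(z(x),z(y))\,dx\,dy.\tag{7}$$

Let $F_a=E_a\cup(-E_a)\subset\mathbb T$, which has length $2p_a$. For almost every $y\in[0,1]\setminus E_a$, the integral of the bracket over $x\in E_a$ is $u_{F_a}(y)$. The function $u_{F_a}$ is odd, and $\sigma(a,a)=0$. Therefore

$$J_K=\frac12\sum_a\int_{[0,1]\setminus E_a}\sigma(a,z(y))\,u_{F_a}(y)\,dy\le\frac14\sum_a\int_{\mathbb T\setminus F_a}|u_{F_a}|.$$

By Lemma A.1 and (6), the right side equals $\sum_a\psi(p_a)=J_K^*$. ∎

**Lemma A.4.** $J_t\le J^*_t-V(z)$.

*Proof.* Let $\mu_a$ be the mean of a uniform point of $E_a$, and number the values so that $\mu_1\le\mu_2\le\cdots$. Let $\mu^*_b=\sum_{a<b}p_a+p_b/2$ be the midpoints of the sorted intervals. Then

$$J_t=\sum_{a<b}\sigma(a,b)\,p_ap_b(\mu_b-\mu_a)\le\sum_{a<b}p_ap_b(\mu_b-\mu_a)=\sum_bp_b\,\mu_b\,(2\mu_b^*-1).$$

Put $\beta=\sum_bp_b(\mu_b-\frac12)^2$ and $\beta^*=\sum_bp_b(\mu_b^*-\frac12)^2$. Since $\sum_bp_b(2\mu_b^*-1)=0$, the last sum equals

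$$2\sum_bp_b\big(\mu_b-\tfrac12\big)\big(\mu_b^*-\tfrac12\big)\le\beta+\beta^*.$$

A uniform point of $E_b$ has variance $(v_b+\frac1{12})/\tau^2$. The law of total variance gives

$$\beta=\frac1{12}-\sum_bp_b\frac{v_b+1/12}{\tau^2},\qquad\beta^*=\frac1{12}-\sum_b\frac{p_b^3}{12}.$$

Thus $\beta=\beta^*-V(z)$, and $2\beta^*=J^*_t$ by (6). ∎

**Lemma A.5.** $J_Q\le J^*_Q$.

*Proof.* Since $Q\ge0$ and $\sigma(a,a)=0$,

$$J_Q\le\iint_{x<y}Q(y-x)-\sum_a\iint_{x<y,\ x,y\in E_a}Q(y-x).$$

The map $x\mapsto|E_a\cap[0,x]|$ sends Lebesgue measure on $E_a$ to Lebesgue measure on $[0,p_a]$. It preserves order and does not increase distances. As $Q$ is increasing, each subtracted integral is at least its value for an interval of length $p_a$. With these values, the right side is $J_Q^*$. ∎

Adding the three lemmas with the coefficients in (4) gives $J_{1/t}\le J^*_{1/t}-\frac{\pi^2}{12}V(z)$, which is (3).

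If $A(z,\sigma)=H(z)$, then $V(z)=0$, so $z$ is non-returning. For a non-returning $z$, (6) says that

$$H(z)=\frac1\tau\sum_{s<t}w_{t-s}\mathbf 1[z_s\ne z_t].$$

All weights are positive, so the equality condition follows. The final claim of the theorem is the expectation of (3). ∎

### A.3 Proof of Theorem 2

Write $D=H-A$ and $\hat D=\hat H-\hat A$. The objective is $\eta\hat H-\hat D$. By Theorem 1, the deficit $H(z)-A(z,\sigma)$ is nonnegative on every trajectory. For $h^\star$ it has mean zero, so it vanishes almost surely. Thus

$$\eta\hat H(\hat g)-\hat D(\hat h)\ge\eta\hat H(g^\star)\ge0.$$

It follows that $\hat H(\hat g)\ge\hat H(g^\star)$ and $\hat D(\hat h)\le\eta\ln\tau$.

On each trajectory the entropy lies in $[0,\ln\tau]$ and the deficit lies in $[0,2\ln\tau]$. Consider the inequality $\hat H(g^\star)\ge H(g^\star)-\gamma\ln\tau$ and, for each $h=(c,g)\ne h^\star$, the inequalities

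$$H(g)\ge\hat H(g)-\gamma\ln\tau,\qquad D(h)\le\hat D(h)+2\gamma\ln\tau.$$

By Hoeffding's inequality, each fails with probability at most $e^{-2m\gamma^2}=\delta/(4|\mathcal H|)$. So all hold with probability at least $1-\delta/2$. Together with Theorem 1, they give the stated bounds when $\hat h\ne h^\star$. The bounds are immediate when $\hat h=h^\star$.

Under the conditions on $\eta$ and $m$, we have $\gamma<\epsilon_0/4$. Both terms in the maximum defining $\epsilon_0$ are then less than $\epsilon_0\ln\tau$ at $\hat h$, which forces $\hat g=g^\star$. The downstream claim is the standard VC bound for the fixed encoder $g^\star$, applied with failure probability $\delta/2$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). ∎

**The earlier assumptions imply $\epsilon_0>0$.** Let $U\ne S$ with $|U|=|S|$, and suppose that $A(c,U)=H(U)$. By Theorem 1, the head correctly orders every change of $X_U$ that has positive probability. So no transition between distinct values of $X_U$ occurs in both directions.

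Assumption 2 of Agrawal et al. says that a transition leaving $X_S$ fixed is as likely as its reverse. Hence $X_U$ changes only when $X_S$ does. Since $X_S$ is non-returning, $X_U$ is a function of $X_S$ along each trajectory.

Their Assumption 3 provides $v_U$ and $v'_U$ such that both $v_U\to v'_U$ and $v'_U\to v_U$ occur together with a change in $X_S$, each with positive probability. This forces $v_U=v_U'$. So with positive probability the function merges two values of $X_S$, and $H(U)<H(S)$.

### A.4 Proof of Theorem 3

Number the times $0,\dots,2^n-1$. The *level* of a pair $s<t$ is the least $j$ such that $\lfloor s/2^j\rfloor=\lfloor t/2^j\rfloor$. It lies in $\{1,\dots,n\}$.

**Lemma A.6.** *Let $L$ be a cyclic interval of $b\ge1$ levels. There is a random $(b+1)$-bit sequence and a head whose expected vote on $s<t$ is $1$ if the level of the pair is in $L$, and $0$ otherwise.*

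*Proof.* First let $L=\{i+1,\dots,j\}$. Take a uniformly random function $\omega$ into $\mathbb Z/2^{j-i+1}\mathbb Z$, and define the masked counter and its vote by

$$C_{i,j}(t)=\lfloor t/2^i\rfloor+\omega(\lfloor t/2^j\rfloor)\pmod{2^{j-i+1}},\qquad\sigma(u,v)=\operatorname{sign}\sin\frac{\pi(v-u)}{2^{j-i}}.$$

At levels at most $i$, the two values agree and the vote is $0$. At levels in $L$, their difference lies in $\{1,\dots,2^{j-i}-1\}$ and the vote is $1$. At levels above $j$, their difference is uniform and the expected vote is $0$.

Now let $L=\{1,\dots,r\}\cup\{j+1,\dots,n\}$, where $1\le r\le j\le n$. Use the pair $(\lfloor t/2^j\rfloor,C_{0,r}(t))$, which has $n-j+r+1=b+1$ bits. The head compares first coordinates and uses the counter when they agree. ∎

*Part (a).* The upper bound follows from Theorem 1 and $H\le B\ln2$. For the lower bound, put $b=B-1$. A uniformly random cyclic interval of $b$ levels contains any given level with probability $b/n$. The construction of Lemma A.6 then has expected vote $b/n$ on every pair. For any $\nu$, some outcome of the random choices has advantage at least $b/n$.

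*Part (b).* Let $\theta_j$ be the probability under $\nu$ that the level is at most $j$, and write $\nu_k=\nu(s,s+k)$. The total weight of pairs inside a block of $l$ consecutive times is $\sum_k(l-k)_+\nu_k$, which is convex in $l$. Among non-returning sequences with at most $2^{n-j}$ values, equal blocks are therefore best. Their advantage is $1-\theta_j$.

Let $r\ge1$ and $0\le j\le n-r-1$. Apply Lemma A.6 to the levels that are at most $r$ or greater than $j+r+1$. This gives an $(n-j)$-bit sequence with advantage at least $\theta_r+1-\theta_{j+r+1}$. Since $\nu$ favors irreversibility,

$$\theta_{j+r+1}\ge\theta_j+\theta_r.$$

Iterating from $\theta_0=0$ gives $\theta_r\le1/\lfloor n/(r+1)\rfloor\le2(r+1)/n$.

Take $r=q+1$. Among pairs at a lag $k\le2^q$, a fraction at least $1-k/2^r\ge\frac12$ have level at most $r$. Hence $\nu(t-s\le2^q)\le2\theta_r\le4(q+2)/n$.

The harmonic sampler favors irreversibility by Theorem 1, since gathering equal values into blocks preserves $H$. With $k=2^q\le\tau/4$, we have

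$$\sum_{i\le k}w_i=(k+1)\ln(k+1)-k\ln k\ge1+\ln k\ge(q+1)\ln2.$$

Each of these lags occurs in at least $3\tau/4$ pairs, and the last claim follows from (2). ∎

### A.5 Proof of Theorem 4

Condition on $\Theta$. For $x$ in cell $t$, let $P_x$ be the conditional law of $Z^t$, and let $\bar P=\int_0^1P_x\,dx$. Put

$$\rho_z(x)=\frac{dP_x}{d\bar P}(z),\qquad f_z(y)=\int\sigma(z,z')\,P_y(dz').$$

For $\bar P$-almost every $z$, the step function $\rho_z$ is a probability density on $[0,1]$. The quantity

$$I_\Theta=\int\bar P(dz)\int_0^1\rho_z\ln\rho_z$$

has expectation $I(Z^T;T\mid\Theta)$. Extend each $f_z$ to an odd function on $\mathbb T$.

Define

$$\bar\sigma(x,y)=\iint\sigma\,dP_x\,dP_y=\int\rho_z(x)f_z(y)\,\bar P(dz).$$

This function is antisymmetric, is bounded by one, and vanishes when $x$ and $y$ share a cell. On distinct cells $s$ and $t$, it equals $\mathbb E[\sigma(Z^s,Z^t)\mid\Theta]$ by conditional independence. So $A_\Theta=\iint_{x<y}\bar\sigma(x,y)/(y-x)$ has expectation $A$.

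By (5) and the argument for (7),

$$A_\Theta-(\ln\pi-1)\le\frac12\iint_{[0,1]^2}\big[K(y-x)+K(y+x)\big]\bar\sigma(x,y)=-\frac12\int\bar P(dz)\int_0^1\rho_z\,u_{f_z}.$$

The exchange of integrals involves only a finite sum over pairs of cells. The principal value integral of $K(y-x)$ over a cell paired with itself is zero.

For any probability density $\rho$, Jensen's inequality gives $\int\rho\varphi\le\int\rho\ln\rho+\ln\int e^{\varphi}$. Apply this with $\rho=\rho_z$ and $\varphi=-\lambda u_{f_z}/2$, and use Lemma A.2. Averaging over $z$ and $\Theta$ gives, for $0\le\lambda<1$,

$$\lambda\big(A-(\ln\pi-1)\big)\le I(Z^T;T\mid\Theta)-\ln(1-\lambda).$$

Take $\lambda=A/(1+A)$. Then $\lambda A\ge A-1$, $\lambda(\ln\pi-1)\le\ln\pi-1$ and $-\ln(1-\lambda)=\ln(1+A)$, which proves the theorem. ∎

### A.6 Proof of Theorem 5

A simultaneous protocol yields a one-way protocol, with Bob acting as referee. It therefore suffices to prove the upper bound for simultaneous protocols and the lower bound for one-way protocols.

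*Upper bound.* The $(n+1)$-bit integers $2x$ and $2y+1$ are distinct, and $x>y$ exactly when $2x>2y+1$. Let $b=\lceil(1-2\epsilon)(n+1)\rceil$. The players use their shared coins to choose a uniform cyclic interval of $b$ out of $n+1$ levels, together with the mask in Lemma A.6. Each sends the resulting $(b+1)$-bit code of their integer.

The referee follows the vote and tosses a coin when it is zero. On every input the error is $\frac12(1-\frac b{n+1})\le\epsilon$, and $b+1\le(1-2\epsilon)n+3$.

*Lower bound.* Consider a one-way protocol with $B$-bit messages and error at most $\epsilon$. Let $\tau=2^n$, draw a pair from the harmonic sampler, and give its elements to the players in random order. Some fixing of the coins has advantage at least $1-2\epsilon$ on this distribution.

Identify inputs with cells of $(0,1]$. Let $z(x)$ be Alice's message, and define $E_a$ and $p_a$ as in Appendix A.2. Let $f_a(y)\in\{\pm1\}$ be Bob's guess for the sign of $y-x$ when he receives $a$. Then

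$$(1-2\epsilon)\ln\tau\le\frac12\iint\frac{f_{z(x)}(y)}{y-x}\,dx\,dy,$$

where the integral is over $x$ and $y$ in distinct cells.

By (5), replacing $1/(y-x)$ with $K(y-x)$ changes the right side by at most $\ln\pi-1$. We may then include each cell paired with itself, as it contributes zero in principal value. The second bound of Lemma A.1, with $2p=p_a$, gives

$$(1-2\epsilon)\ln\tau\le\ln\pi-1+\frac12\sum_a\int_{\mathbb T}|u_{E_a}|\le\ln\pi-1+\sum_ap_a\ln\frac{4e}{\pi p_a}=H(z)+\ln4.$$

Since $H(z)\le B\ln2$, we conclude that $B\ge(1-2\epsilon)n-2$. ∎
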